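# The Price of Anatomy: Tight Bounds for Count Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Anatomy, introduced by Xiao and Tao, protects a table by dividing its tuples into $l$-diverse groups and hiding which member of a group owns which sensitive value. We determine how much accuracy the grouping costs in the worst case. The benchmark is the smallest additive error $\Delta$, over all range count queries, attainable by publishing $l$ equally likely candidate values for each tuple, one of them true.

Fix $l\ge2$ and the number $d\ge 2$ of quasi-identifier attributes. We construct tables with $n$ tuples and $\Delta=O(1)$ on which every anatomy, under its standard estimator, has error $\Omega(n^{1-1/d})$. This holds with only $l+1$ sensitive values, and even if the groups are merely 2-diverse. More generally, for $\Delta$ between a sufficiently large constant and $n$, the worst-case error of the best anatomy is $\Theta(n^{1-1/d}\Delta^{1/d})$. We attain this bound in $O(n\log n)$ time, whereas both algorithms of Xiao and Tao can have error $\Omega(n)$ when $\Delta=0$. If the sensitive domain is unrestricted, generalization has the same worst-case rate as anatomy.

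## 1 Introduction

Suppose that a clinic wishes to release the 16 records in Table 1. There is one patient for each combination of the *quasi-identifier* (QI) attributes *Age* and *Zipcode*, and the letters stand for diseases. No patient's disease should be guessable with confidence above $1/l$, where $l=2$.

| | Zip 1 | Zip 2 | Zip 3 | Zip 4 |
|---|---|---|---|---|
| Age 1 | A | B | F | E |
| Age 2 | C | D | H | G |
| Age 3 | G | H | A | B |
| Age 4 | E | F | C | D |

*Table 1: The microdata*

*Anatomy* [18] partitions the patients into groups in which no disease has a share above $1/l$. It releases the exact QI values and the histogram of diseases of each group. An analyst estimates counts by treating that histogram as the distribution of every member's disease. Xiao and Tao prove that their algorithms nearly minimize the error of reconstructing individual tuples. They also report experiments in which count queries stay accurate as the dimensionality grows. We ask how accurate counting can be when the partition is chosen in the best possible way.

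### 1.1 Defects of Grouping in Data Analysis

Let us pair the first and last patients in the top row of Table 1. The last patient then has disease A with probability $1/2$, although nobody in Zip 4 has A. Every other pairing of different diseases has the same flaw: one of the two patients receives a disease that occurs nowhere in her row, or nowhere in her column. These errors cannot cancel, because all of them overestimate counts that are zero.

Now repeat Table 1 periodically over a $\sqrt n\times\sqrt n$ grid. We will see that every 2-diverse anatomy returns at least $\sqrt n/8$ for some query whose true answer is 0.

### 1.2 Rationale of the Benchmark

A large error alone says little about anatomy. If everybody in a town has the same disease, a release that limits confidence to $1/l$ must misreport that town. A meaningful lower bound has to concern tables on which privacy and accuracy are compatible.

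| | Zip 1 | Zip 2 | Zip 3 | Zip 4 |
|---|---|---|---|---|
| Age 1 | A, E | B, F | A, F | B, E |
| Age 2 | C, G | D, H | C, H | D, G |
| Age 3 | A, G | B, H | A, H | B, G |
| Age 4 | C, E | D, F | C, F | D, E |

*Table 2: A list publication of Table 1*

Our example is such a table. Table 2 gives each patient two equally likely diseases, including the true one, and it reproduces every row count and column count exactly. After periodic repetition, its error on any range query is at most 16, whatever the value of $n$.

The difference is reciprocity. In an anatomy, if one patient borrows another's disease as a decoy, the second must borrow the first's. Table 2 has no such obligation.

### 1.3 Contributions

The following results concern the maximum additive error over range count queries, for fixed $d,l\ge2$ and the estimators of [18].

- We show that the worst-case error of the best anatomy is $\Theta(n^{1-1/d}\Delta^{1/d})$, where the error $\Delta$ attainable by lists lies between a sufficiently large constant and $n$ (Theorem 1).
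- We give explicit tables with $\Delta=O(1)$ on which every 2-diverse anatomy has error at least $n^{1-1/d}/(4d)$ (Theorem 2). They also yield lower bounds for generalization and for pairwise data swapping.
- We obtain the same exponent with $l+1$ sensitive values, the fewest for which lists and $l$-diverse anatomy can differ (Theorem 3).
- We match the lower bound with an $O(n\log n)$-time algorithm (Theorem 4), and show that the two algorithms of [18] can have linear error when $\Delta=0$ (Theorem 5).

Section 2 reviews earlier work, and Section 3 states the main theorem. Sections 4 and 5 give the lower bounds. Section 6 presents the algorithm, and Section 7 concludes. The appendix contains the proofs.

## 2 Related Work

### 2.1 Partition-Based Publication

The $l$-diversity principle is due to Machanavajjhala et al. [11]. Aggarwal [1] identifies a curse of dimensionality for $k$-anonymous generalization, caused by the width of the published intervals. Anatomy publishes exact QI values, so that argument does not apply to it. Approximation algorithms and hardness results for $l$-diverse partitions are known for the number of suppressed values [20] and for the largest group radius [10]. They compare one partition with another, and do not address query error.

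Lower bounds such as [6, 12] show that privacy itself forces error. Ours isolates the additional error forced by grouping. We know of no earlier bound of this kind for anatomy.

### 2.2 Publication without Groups

Non-reciprocal anonymization has been developed as non-homogeneous generalization [17], $k$-concealment [16] and heterogeneous generalization [7], with experimental gains in utility. Sei and Ohsuga [14] keep the QI values and add random decoys to each sensitive value. Our benchmark uses their format, with decoys that are chosen deliberately and read at face value. Thus the idea of abandoning groups is not ours. Our contribution is a polynomial separation with a matching upper bound. For a different objective, the number of consistent matchings, Infeld [8] shows that partitions are optimal.

### 2.3 Swapping and Calibration

Data swapping [5] seeks to alter records while keeping marginals fixed. Takemura and Hara [15] characterize when two records can be swapped in this way. Our tables separate disjoint pairwise swaps from general permutations.

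An anatomy can also be viewed as a calibrated predictor of the sensitive value, and accuracy on count queries is a form of multiaccuracy. Casacuberta et al. [4] show that calibration makes a multiaccurate predictor more informative. Our lower bounds are in a similar spirit, but use different constructions.

## 3 Formalization

### 3.1 Concepts

Throughout, $d,l\ge2$ are integers. A table $T$ has $n$ tuples. Each tuple $t$ has QI values $t[1],\dots,t[d]$ from finite ordered domains, and a sensitive value $s(t)$ from a domain of size $\lambda\ge l$. A group is *$l$-diverse* if no sensitive value occupies more than a $1/l$ fraction of it. The table is *eligible* if it is $l$-diverse as a single group. Only eligible tables have partitions into $l$-diverse groups.

A *query* $(B,V)$ consists of a box $B$, that is, a product of intervals, and a set $V$ of sensitive values. Its answer $act(B,V)$ counts the tuples in $B$ with values in $V$. The *error* of a publication is the maximum of $|est(B,V)-act(B,V)|$ over all queries, with $est$ defined as follows.

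**Definition 1 (Anatomy [18]).** Given a partition of $T$, let $c_G(V)$ count the tuples of group $G$ with values in $V$. The anatomy's estimate is
$$est(B,V)=\sum_G \frac{|G\cap B|\;c_G(V)}{|G|}.\tag{1}$$

This is the expected answer when the sensitive values are permuted at random within each group. We also consider *generalization*, which replaces the QI values of $G$ by a box $R_G$ containing them. Its estimate is $\sum_G c_G(V)\,|R_G\cap B|/|R_G|$, where boxes are measured by their numbers of domain points.

**Definition 2 (List publication).** A list publication releases the QI values of each tuple $t$, together with a set $S(t)$ of $l$ sensitive values that contains $s(t)$. Its estimate is
$$est(B,V)=\sum_{t\in B}|S(t)\cap V|/l.$$
We write $\Delta(T)$ for the smallest error of a list publication of $T$.

An anatomy whose groups consist of $l$ distinct values is a special list publication. Every list publication has the same tuple reconstruction error as such an anatomy, since it spreads each tuple uniformly over $l$ values including the true one.

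We adopt the adversary of [18], who knows the victim's QI values and presence, but has no prior information about sensitive values and does not reason about the publishing algorithm. Both formats limit this adversary's confidence to $1/l$. We make no privacy claim against stronger adversaries [19]. Our lower bounds cover all diverse partitions, so they also apply to algorithms designed for those adversaries.

### 3.2 The Benchmark and the Main Theorem

Let $n(B)$ count the tuples in $B$, and let $n_v(B)$ count those with value $v$. The *excess* of $T$ is
$$\varepsilon(T)=\max\Big\{0,\ \max_{B,v}\big(n_v(B)-n(B)/l\big)\Big\}.$$

**Lemma 1.** $\varepsilon(T)\le\Delta(T)$.

A standard rounding argument [3] shows that the benchmark can be approached on every table.

**Lemma 2.** For fixed $d$, a list publication with error $\Delta(T)+O(\lambda\log^{2d}n)$ can be computed in time polynomial in $n$ and $\lambda$.

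Our main theorem shows that anatomy admits no similar guarantee.

**Theorem 1.** There are positive constants $c_1,c_2,\Delta_0$, depending only on $d$ and $l$, such that the following hold whenever $\Delta_0\le\Delta\le n$.

1. Every eligible table with at most $n$ tuples and $\Delta(T)\le\Delta$ has an $l$-diverse anatomy with error at most $c_2\,n^{1-1/d}\Delta^{1/d}$.
2. For some such table with $\lambda=l+1$, every 2-diverse anatomy has error at least $c_1\,n^{1-1/d}\Delta^{1/d}$.

## 4 An Explicit Lower Bound

### 4.1 Balanced Patterns

A *pattern* is a table with $n_0\ge1$ tuples on the domain $\{0,\dots,r-1\}^d$, together with a list publication. A *row* is a box obtained by fixing all coordinates but one. The pattern is *balanced* if its publication answers $(B,\{v\})$ exactly for every row $B$ and every value $v$.

The *$(k,M)$-tiling* of a pattern has domain $\{0,\dots,kr-1\}^d$. At each point $a$, it places $M$ copies of the pattern's tuples at $a\bmod r$, with their lists. It has $Mk^dn_0$ tuples.

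**Lemma 3.** The $(k,M)$-tiling of a balanced pattern is eligible. Its list publication has error at most $Mn_0$, and is exact on every query that leaves some QI attribute unconstrained.

### 4.2 Tuples as Lines

Let $q\ge l$ be prime, and let $r=q^2$. For an attribute value $a$, write $a\bmod q^2=\alpha_aq+b_a$ with $0\le\alpha_a,b_a<q$. Associate with $a$ the function $\phi_a(x)=\alpha_ax+b_a$ over $\mathbb F_q$. A tuple $t$ then describes a line in $\mathbb F_q^{d+1}$:
$$L(t)=\{(x,\phi_{t[1]}(x),\dots,\phi_{t[d]}(x)) : x\in\mathbb F_q\}.$$

The sensitive values are the points of $\mathbb F_q^{d+1}$. For $0\le j<l$, let $s_j(t)$ be the point of $L(t)$ with first coordinate
$$x=j+\alpha_{t[1]}+\dots+\alpha_{t[d]}.$$
Pattern $j$ has one tuple $t$ at each QI point, with sensitive value $s_j(t)$ and list $\{s_0(t),\dots,s_{l-1}(t)\}$. Tables 1 and 2 show pattern 0 for $q=l=d=2$.

**Property 1.** The multiset of sensitive values in any row of pattern $j$ does not depend on $j$. In particular, each pattern is balanced.

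Let $T_j$ be the $(k,M)$-tiling of pattern $j$. Each QI attribute has $N=kq^2$ values, and $n=MN^d$. The tables $T_0,\dots,T_{l-1}$ disagree on every tuple, yet share one list publication.

**Property 2.** If $t,t'\in T_j$ have different sensitive values, then $s(t')\notin L(t)$ or $s(t)\notin L(t')$.

A single attribute suffices to witness that a point lies off a line. For an axis $i$ and an attribute value $a$, define
$$V_{i,a}=\{(x,z_1,\dots,z_d): z_i\ne\phi_a(x)\}.$$
The *void query* $(i,a)$ counts the tuples with $t[i]=a$ and $s(t)\in V_{i,a}$. There are $dN$ void queries, and each has true answer 0.

**Theorem 2.** For all $k,M\ge1$, each $T_j$ is eligible and satisfies $\Delta(T_j)\le Mq^{2d}$. For every 2-diverse anatomy of $T_j$, the average estimate of the void queries is at least
$$\frac{n^{1-1/d}M^{1/d}}{4d}.$$

Replacing the expectation by a median does not help. Under random permutation within groups, the answer is a sum of independent hypergeometric variables, so its variance is at most its mean $est$. By Chebyshev's inequality, it exceeds $est/2$ with probability at least $1-4/est$.

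### 4.3 Consequences for Generalization and Swapping

**Corollary 1.** Every 2-diverse generalization of $T_j$ has error at least $n^{1-1/d}M^{1/d}/(4dq^2)$.

A swapped table answers queries by its own counts.

**Corollary 2.** If sensitive values of $T_0$ are exchanged within disjoint pairs, and $f$ tuples change value, then the error is at least $f/(2dN)$. In contrast, $T_1$ permutes the sensitive column of $T_0$, changes every tuple, and has error at most $Mq^{2d}$.

## 5 Reducing the Sensitive Domain

The tables above have $q^{d+1}$ sensitive values, which leaves open whether the exponent is caused by the dimensionality or by the sensitive domain. We now reduce the domain to $\mathbb Z_\lambda$ with $\lambda=l+1$, for every $d$. No further reduction is possible. When $\lambda=l$, all lists and all $l$-diverse groups are uniform over the domain, and give identical estimates.

**Theorem 3.** There are a balanced pattern with $\lambda=l+1$ and a constant $c>0$, both depending only on $d$ and $l$, with the following property. If its $(k,M)$-tiling has $n$ tuples, then every 2-diverse anatomy of the tiling has error at least $c\,n^{1-1/d}M^{1/d}$ on some query of the form "$t[i]=a$ and $s(t)=v$".

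### 5.1 Intuition

We let attribute values be vectors in $\mathbb Z^\lambda$, with coordinates indexed by the sensitive values. The unit vectors are denoted $e_v$. The *penalty vector* of a tuple is
$$D(t)=t[1]+\dots+t[d],$$
and $D_v(t)$ is charged when $t$ is assigned value $v$. Since penalties add over attributes, the total charge is determined by queries on single attributes.

We arrange that exchanging two different values typically raises the total charge, while the lists leave it unchanged. This resembles the classical gap between monotone and cyclically monotone relations [13]. Define, with indices modulo $\lambda$,
$$p_0=0,\qquad p_1=2-l,\qquad p_l=l,\qquad p_j=1\quad(2\le j\le l-1).$$
Then
$$p_j+p_{-j}=2\quad(j\ne0),\qquad \sum_jp_j=l.\tag{2}$$
Let $D^u$ be the vector with $D^u_v=p_{v-u}$. Most tuples with value $u$ will have penalty vector $D^u$.

### 5.2 The Construction

A *bundle* consists of $l$ tuples at one location with a common list. Its *deviation* is the vector of estimated counts minus true counts, indexed by sensitive value. We use two kinds.

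- A *core bundle of value $u$* has $l$ tuples with value $u$, and list $\mathbb Z_\lambda\setminus\{u-1\}$. Its deviation at $v$ is $\kappa(u,v)=\mathbf 1[v\ne u-1]-l\cdot\mathbf 1[v=u]$.
- A *patch bundle* is given by distinct values $u,v,w$. Its list is $\mathbb Z_\lambda\setminus\{w\}$. Its tuples carry the listed values once each, except that $v$ is replaced by a second $u$. Its deviation is $e_v-e_u$, and we say that it *avoids* $w$.

Any integer vector $z$ with sum zero is the total deviation of $\|z\|_1/2$ patch bundles. If $z_w=0$, all of them can be chosen to avoid $w$. Put
$$\mu(v,w)=\sum_u\kappa(u,v)\,p_{w-u}=l-p_{w-v-1}-l\,p_{w-v}.$$
The diagonal of $\mu$ is zero. By (2), every row and column of $\mu$ sums to $\lambda l-l-l^2=0$.

The construction has three steps and two positive integer parameters, $K$ and $R$.

**Seeding.** We first place bundles in $\mathbb Z^\lambda$. For each $u$, put $K$ core bundles of value $u$ at $D^u$. For each $w$, put patch bundles avoiding $w$ at $Ke_w$, with total deviation $-\mu(\cdot,w)$. Call this collection the *seed*.

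**Spreading.** We split each location into $d$ additive shares, as in secret sharing. Let $Y$ be the multiset of the $R^{2\lambda}$ sums $y+y'$ with $y,y'\in\{0,\dots,R-1\}^\lambda$. For each $(y_2,\dots,y_d)\in Y^{d-1}$, make a copy of the seed in which a bundle at $D$ is placed at the QI point
$$(D+y_2+\dots+y_d,\ -y_2,\ \dots,\ -y_d).$$
Its tuples have penalty vector $D$. Let $\sigma_v(a)$ be the total deviation for value $v$ at QI point $a$.

**Repair.** Let $C_i$ be the operator that sums a function along each row in direction $i$ and places the sum at the point of that row with $a_i=0$. Define
$$\rho_v=(I-C_1)\cdots(I-C_d)\,\sigma_v.$$
Since $\sum_v\sigma_v=0$, the integer vector $(\rho_v(a)-\sigma_v(a))_v$ has sum zero at every point $a$. Add patch bundles at $a$ with this total deviation.

Finally, let $W$ bound the absolute values of all coordinates used. Take $\{-W,\dots,W\}^\lambda$ as the domain of each attribute, and number its elements $0,\dots,r-1$ in any order. This completes the pattern.

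### 5.3 Analysis

Exchanging the values of $t$ and $t'$ changes the total charge by
$$h(t,t')=D_{s(t')}(t)-D_{s(t)}(t)+D_{s(t)}(t')-D_{s(t')}(t').$$
Let $\gamma(t)=\max_v\big(D_{s(t)}(t)-D_v(t)\big)\ge0$. Set $\beta(t)=0$ for core tuples and $\beta(t)=\gamma(t)+l$ for patch tuples. Copies of a tuple in a tiling inherit all these quantities.

**Lemma 4.** For any two tuples, $h(t,t')\ge 2\cdot\mathbf 1[s(t)\ne s(t')]-\beta(t)-\beta(t')$.

**Lemma 5.** The pattern is balanced. For suitable $K$ and $R$, depending only on $d$ and $l$, its $n_0$ tuples satisfy $\sum_t\beta(t)\le n_0/4$.

The reason for Lemma 5 is that the seed's deviation has vanishing moments of orders zero and one. As a result, repair adds only an $O(R^{-2})$ fraction of the tuples, each with $\beta(t)=O(R)$. These tuples suffice to balance the lists, but are too few to offset the charge that an anatomy incurs.

## 6 A Worst-Case Optimal Anatomizing Algorithm

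### 6.1 The Algorithm

We form groups in small boxes and repair them as the boxes merge. Median splits are familiar from Mondrian [9], and accounting for imbalances scale by scale is classical in geometric matching [2]. The additional issue here is that a box need not be eligible. We therefore allow *partial groups*, which have at most $l$ tuples, all with distinct values. A partial group with $l$ tuples is *full*.

**The tree.** Set aside $n\bmod l$ arbitrary *residue tuples*, and build the following structure on the rest. On each axis, level 0 consists of one *active* interval, the whole domain. To obtain the next level, split every active interval at the median value $a$ of its tuples. The parts below and above $a$ are active, while $\{a\}$ is kept unchanged at all later levels. Intervals without tuples are dropped.

Level $j$ has fewer than $2^{j+1}$ intervals, and each active one holds at most $n/2^j$ tuples. At level $J=\lfloor\log_2n\rfloor+1$, no active interval remains.

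Refine the axes in turn. The nodes at depth $jd+i$, for $0\le i<d$, are the boxes containing a tuple whose first $i$ sides have level $j+1$ and whose other sides have level $j$. The leaves have depth $Jd$, and every node has at most three children. For a node $B$, define, without counting residue tuples,
$$g(B)=\max\Big\{\lceil n(B)/l\rceil,\ \max_v n_v(B)\Big\}.$$

**Algorithm Merge-Anatomize**

1. Set aside the residue tuples and build the tree.
2. At each leaf $B$, create $g(B)$ empty groups and *Insert* the tuples of $B$.
3. Process the internal nodes by decreasing depth. At node $B$, keep any $g(B)$ of its children's groups. Dissolve the others and *Insert* their tuples.
4. Add each residue tuple to a group that lacks its value.

**Insert$(t)$**, applied to the groups of the current node:

1. Find a group $G$ that lacks $s(t)$.
2. If $G$ is full, find a group $G'$ that is not full. Move from $G$ to $G'$ a tuple whose value is absent from $G'$.
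3. Add $t$ to $G$.

**Property 3.** On an eligible table, every step can be carried out. The output has $\lfloor n/l\rfloor$ groups, each with between $l$ and $2l-1$ tuples of distinct values.

In particular, when $l$ divides $n$, the output has the same reconstruction error as that of the algorithms in [18].

### 6.2 Analysis

For a halfspace $H$ of the form $t[i]\le a$ or $t[i]\ge a$, define
$$\Phi_H=\sum_G\min\{|G\cap H|,\ |G\setminus H|\}.$$

**Lemma 6.** For every such $H$, the output satisfies $\Phi_H\le26\,n^{1-1/d}\big(l(\varepsilon(T)+1)\big)^{1/d}$.

**Theorem 4.** Given an eligible table, *Merge-Anatomize* computes in $O(dln\log n)$ time an $l$-diverse anatomy with error at most
$$52\,d\;n^{1-1/d}\big(l(\varepsilon(T)+1)\big)^{1/d}.$$
Generalizing each output group to its minimum bounding box gives error at most $2l$ times this bound.

By Theorem 4 and Corollary 1, Theorem 1 also holds for generalization, with $\lambda=q^{d+1}$ in its second part. Hence, over unrestricted sensitive domains and for fixed $d$ and $l$, releasing exact QI values improves the worst-case guarantee by at most a constant factor.

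### 6.3 Comparison with the Original Algorithms

*Anatomize* [18] repeatedly forms a group from the $l$ most frequent remaining values. *Anatomize\** selects values by the same rule, but prefers nearby tuples. It then exchanges pairs of tuples between groups, provided that values stay distinct within groups and the total perimeter of the bounding boxes strictly decreases.

**Theorem 5.** For infinitely many $n$, there is a table with $O(l^2)$ sensitive values, $\Delta(T)=0$, and an $l$-diverse anatomy of error 0, on which both algorithms have error at least $n/(4l^2)$. This holds for all random choices, all tie-breaking rules, and any time limit.

## 7 Conclusions

The reciprocity within groups can raise the error of counting from $\Delta$ to the order of $n^{1-1/d}\Delta^{1/d}$, and no further, for fixed $d$ and $l$ and $\Delta$ above a constant. Better grouping improves the worst case of the original algorithms up to this bound. Any further improvement requires a different format or a different estimator.

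These are worst-case results, and they do not contradict the good accuracy observed on census data in [18]. Two questions remain. The first is whether the large constants of Theorem 3 can be brought close to those of Theorem 2. The second is whether the bound of Theorem 4 can be attained against adversaries who know the algorithm.

## Appendix

**Proof of Lemma 1.** Every list publication has $est(B,\{v\})\le n(B)/l$, whereas $act(B,\{v\})=n_v(B)$. ∎

**Proof of Lemma 2.** Relax the indicator of $v\in S(t)$ to $z_{t,v}\in[0,1]$, subject to $z_{t,s(t)}=1$ and $\sum_vz_{t,v}=l$. In any box, the signed errors of the individual values sum to zero, so the error of the worst set $V$ is half their $\ell_1$ norm. Only $O(n^{2d})$ boxes contain distinct sets of tuples. Minimizing the error is therefore a linear program of polynomial size, with optimum at most $\Delta(T)$.

To round a solution, replace QI values by ranks. Each tuple lies in at most $U=(1+\lceil\log_2n\rceil)^d$ dyadic boxes, and each box is a disjoint union of $O(\log^dn)$ dyadic boxes. Suppose that $f>0$ variables are fractional. Freeze the others, and preserve two kinds of sums:

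- The sum $\sum_vz_{t,v}$ of each tuple with a fractional variable. Such a tuple has at least two, so there are at most $f/2$ of these sums.
- The sum $\sum_{t\in B}z_{t,v}$, for each dyadic box $B$ and value $v$ for which it involves more than $2U$ fractional variables. There are fewer than $f/2$ of these sums.

Some nonzero direction preserves all these sums. Move along it until another variable becomes integral, and repeat. A dyadic sum changes only after it has at most $2U$ fractional variables, so it changes by at most $2U$ in total. Each estimate therefore changes by $O(\lambda\log^{2d}n)$. ∎

**Proof of Lemma 3.** By balance and periodicity, the signed error for any value sums to zero over any $r$ consecutive points of a row. We may thus shorten a side of a query box by $r$ without changing the signed error. Repeat until all sides have fewer than $r$ values. The remaining box holds at most $Mn_0$ tuples, so its estimate and its true answer both lie in $[0,Mn_0]$.

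An unconstrained side has $kr$ values and shrinks to nothing, so the error is then zero. In particular, the total count of any value equals its estimate, which is at most $n/l$. Hence the table is eligible. ∎

**Proof of Property 1.** Fix all attributes except the $i$-th. A value $(x,z_1,\dots,z_d)$ can occur in this row only if $z_{i'}=\phi_{t[i']}(x)$ for all $i'\ne i$. In that case it occurs exactly once: the equation $x=j+\sum_{i'}\alpha_{t[i']}$ determines $\alpha_{t[i]}$, and then $z_i$ determines $b_{t[i]}$. This description does not involve $j$. The list estimate is the average of the counts in the $l$ patterns, so it is exact on the row. ∎

**Proof of Property 2.** Otherwise $L(t)$ and $L(t')$ share two distinct points, and hence coincide. The line determines all the slopes $\alpha_{t[i]}$, and therefore determines $s_j(t)$. This gives $s(t)=s(t')$, a contradiction. ∎

**Proof of Theorem 2.** The first claim follows from Property 1 and Lemma 3, with $n_0=q^{2d}$. By (1), the estimates of the void queries sum to
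$$\sum_G\frac1{|G|}\sum_{(t,t')\in G\times G}\big|\{i: s(t')\in V_{i,t[i]}\}\big|.$$
The summand for $(t,t')$ is at least 1 whenever $s(t')\notin L(t)$. By Property 2, each unordered pair with different values contributes at least 1 to the inner sum.

In a 2-diverse group, each tuple differs in value from at least $|G|/2$ others, so there are at least $|G|^2/4$ such pairs. The total is therefore at least $n/4$. Divide by $dN$ and use $N=(n/M)^{1/d}$. ∎

**Proof of Corollary 1.** By Property 2, at most one value occurring in a group $G$ lies on the lines of all its members. So for at least $|G|/2$ tuples $t'\in G$, there are $t\in G$ and an axis $i$ with $s(t')\in V_{i,t[i]}$.

The $i$-th side of $R_G$ contains $t[i]$. If that side has $m$ values, then at least $\max\{1,\lfloor m/q^2\rfloor\}\ge m/(2q^2)$ of them are congruent to $t[i]$ modulo $q^2$. For each such value $a$, we have $V_{i,a}=V_{i,t[i]}$. Hence $t'$ contributes at least $1/(2q^2)$ to the estimates of the void queries. These $dN$ estimates sum to at least $n/(4q^2)$. ∎

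**Proof of Corollary 2.** There are $f/2$ exchanged pairs with different values. By Property 2, each creates a tuple that satisfies a void query. So some void query has answer at least $f/(2dN)$.

By Property 1, $T_0$ and $T_1$ have the same counts on any $q^2$ consecutive points of a row. Their sensitive columns are therefore permutations of each other, and the argument of Lemma 3 bounds the difference of their answers by $Mq^{2d}$. ∎

**Proof of Lemma 4.** For core tuples with values $u$ and $v$, we have $h=p_{v-u}+p_{u-v}=2\cdot\mathbf 1[u\ne v]$ by (2).

In all cases $h(t,t')\ge-\gamma(t)-\gamma(t')$, and a core tuple has $\gamma=l-2$. If $t$ is a patch tuple and $t'$ is a core tuple, this gives $h\ge-\gamma(t)-l+2=2-\beta(t)$. If both are patch tuples, it gives $h\ge2l-\beta(t)-\beta(t')$. ∎

**Proof of Lemma 5.** The operators $C_i$ commute and satisfy $C_i^2=C_i$. Thus $C_i\rho_v=0$ for all $i$ and $v$. Since $\rho_v$ is the final deviation, the pattern is balanced.

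*Choice of $K$.* A patch tuple of the seed at $Ke_w$ has a value other than $w$. It therefore has $\gamma=0$ and $\beta=l$. The number of these tuples does not depend on $K$, while the seed has $K\lambda l$ core tuples. Fix $K$ so that the average of $\beta$ over the seed is at most $1/8$. From now on, implied constants may depend on $d$, $l$ and $K$, but not on $R$. Let $Z=R^{2\lambda(d-1)}$ be the number of copies of the seed.

*Moments of the seed.* Let $\tau_v(D)$ be the seed's deviation for value $v$ at location $D$. Then
$$\sum_D\tau_v(D)=K\sum_u\kappa(u,v)-\sum_w\mu(v,w)=0,$$
and, for every $w$,
$$\sum_D\tau_v(D)\,D_w=K\mu(v,w)-K\mu(v,w)=0.$$
Hence the Laurent polynomial $\hat\tau_v=\sum_D\tau_v(D)X^D$ vanishes at $(1,\dots,1)$, together with its first derivatives. Multiply by a monomial to clear negative powers, expand around $(1,\dots,1)$, and divide by the monomial again. This gives
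$$\hat\tau_v=\sum_{w,w'}P_{v,w,w'}\,(1-X_w)(1-X_{w'}),$$
where the Laurent polynomials $P_{v,w,w'}$ do not depend on $R$.

*Effect of spreading.* The multiplicity function $\omega$ of $Y$ has generating polynomial
$$\hat\omega=\prod_w(1+X_w+\dots+X_w^{R-1})^2.$$
Multiplication by $(1-X_w)(1-X_{w'})$ turns two of its $2\lambda$ factors into $1-X_w^R$ and $1-X_{w'}^R$, also when $w=w'$. The coefficients of the product have $\ell_1$ norm at most $4R^{2\lambda-2}$. Therefore the convolution $\tau_v*\omega$ satisfies $\|\tau_v*\omega\|_1=O(R^{2\lambda-2})$.

We have $C_1\sigma_v=0$, because $\tau_v$ sums to zero. For $i\ge2$, fix the shares $y_{i'}$ with $i'\notin\{1,i\}$ and sum over $y_i\in Y$. As a function of the first attribute, the result is a translate of $\tau_v*\omega$. There are $R^{2\lambda(d-2)}$ choices of the fixed shares, so $\|C_i\sigma_v\|_1=O(Z/R^2)$.

*Choice of $R$.* No $C_i$ increases the $\ell_1$ norm. Expanding the product that defines $\rho_v$ gives
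$$\|\rho_v-\sigma_v\|_1\le2^d\max_i\|C_i\sigma_v\|_1=O(Z/R^2).$$
So repair adds $O(Z/R^2)$ tuples. Their locations arise from existing locations by setting attributes to zero. Their coordinates are thus $O(R)$, and each has $\beta=O(R)$. Together they contribute $O(Z/R)$ to $\sum_t\beta(t)$. For large $R$, this is at most $Z/8\le n_0/8$. The copies of the seed contribute at most another $n_0/8$. ∎

**Proof of Theorem 3.** Take the pattern of Lemma 5 and any 2-diverse anatomy of its $(k,M)$-tiling. Let $x(a)\in\mathbb Z^\lambda$ be the vector numbered $a\bmod r$. Let $\delta(i,a,v)$ be $est-act$ for the query "$t[i]=a$ and $s(t)=v$". By (1),
$$\begin{aligned}
\sum_{i,a,v}x(a)_v\,\delta(i,a,v)
&=\sum_G\frac1{|G|}\sum_{(t,t')\in G\times G}\big(D_{s(t')}(t)-D_{s(t)}(t)\big)\\
&=\sum_G\frac1{|G|}\sum_{\{t,t'\}\subseteq G}h(t,t').
\end{aligned}$$
Each group has at least $|G|^2/4$ unordered pairs with different values, and each tuple belongs to fewer than $|G|$ pairs. By Lemmas 4 and 5, the last expression is at least
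$$n/2-\sum_t\beta(t)\ge n/4.$$
The first sum has $dkr\lambda$ terms, and $|x(a)_v|\le W$. Hence some $|\delta(i,a,v)|$ is at least $n/(4dkr\lambda W)$. Since $k\le(n/M)^{1/d}$, we may take $c=1/(4dr\lambda W)$. ∎

**Proof of Property 3.** The function $g$ is subadditive, so the children of $B$ supply at least $g(B)$ groups.

Consider the insertion of $t$ at $B$. Fewer than $n_{s(t)}(B)\le g(B)$ tuples with its value have been placed, so $G$ exists. Fewer than $n(B)\le l\,g(B)$ tuples have been placed in all, so $G'$ exists. If $G$ is full, it has more distinct values than $G'$, so a suitable tuple can be moved. All groups remain partial groups.

At the root, eligibility gives $n_v\le\lfloor n/l\rfloor$ for every $v$. Hence $g=\lfloor n/l\rfloor$, and all groups are full. A residue tuple shares its value with at most $\lfloor n/l\rfloor-1$ other tuples, so some group lacks that value. Finally, there are at most $l-1$ residue tuples. ∎

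**Proof of Lemma 6.** Let $E=\varepsilon(T)+1$. Removing the residue tuples raises the excess by less than 1. So every node satisfies
$$n(B)/l\le g(B)\le n(B)/l+E.$$
An internal node therefore dissolves at most $3E$ groups and performs at most $3lE$ insertions. Each insertion adds a tuple to a group at most twice. Removing a tuple from a group never increases $\Phi_H$, and adding one increases it by at most 1.

Call a node *cut* if it has tuples on both sides of $H$. Processing a cut internal node increases $\Phi_H$ by at most $6lE$. Processing any other node leaves $\Phi_H$ unchanged.

All cut nodes of a given depth have the same side on the axis of $H$, and that side is active. Fix $0\le j\le J$. Once depth $jd$ has been processed, every group lies within a node of that depth, so $\Phi_H\le n/2^j$. At depth $j'd+i$ with $0\le i<d$, there are at most $2^{(j'+2)(d-1)}$ cut nodes. Since $d\ge2$, the number of cut nodes of depth less than $jd$ is at most
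$$d\sum_{j'<j}2^{(j'+2)(d-1)}\le2d\cdot2^{(j+1)(d-1)}.$$
The residue tuples add less than $l$ to $\Phi_H$. Thus the output satisfies
$$\Phi_H\le n/2^j+13\,dlE\cdot2^{(j+1)(d-1)}.$$

Put $y=(n/(13dlE))^{1/d}$. If $y<2$, then $\Phi_H\le n\le5n/y$. Otherwise choose $j$ with $2^{j+1}\le y<2^{j+2}$, which gives $\Phi_H\le4n/y+n/y=5n/y$. The lemma follows because $5(13d)^{1/d}\le5\sqrt{26}<26$. ∎

**Proof of Theorem 4.** The output is $l$-diverse by Property 3. Consider a query $(B,V)$ and a group $G$, and let $u=|G\cap B|$ and $c=c_G(V)$. The group's true and estimated contributions both lie in
$$[\max\{u+c-|G|,0\},\ \min\{u,c\}].$$
This interval has length at most $\min\{|G\cap B|,|G\setminus B|\}$.

Write $B$ as an intersection of $2d$ halfspaces $H$. Then
$$\min\{|G\cap B|,|G\setminus B|\}\le\sum_H\min\{|G\cap H|,|G\setminus H|\}.$$
Indeed, if some minimum on the right equals $|G\cap H|$, it is at least $|G\cap B|$. Otherwise the right side is $\sum_H|G\setminus H|\ge|G\setminus B|$. So the error is at most $\sum_H\Phi_H$, and Lemma 6 gives the bound.

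Under generalization, a group split by none of these halfspaces has its bounding box inside $B$ or disjoint from $B$, and causes no error. At most $\sum_H\Phi_H$ groups are split, and each causes error less than $2l$.

It remains to bound the time. The tree is built by sorting in $O(dn\log n)$ time. At a node $B$, insert the pending tuples one value at a time. For value $v$, mark the groups containing $v$, and scan the groups from the start until all pending $v$-tuples are placed. Each step places a $v$-tuple or skips a group containing one, and no $v$-tuple is displaced during this scan. So the scan has $O(n_v(B))$ steps.

Full groups stay full across insertions, so one advancing pointer finds all the groups $G'$. A displaced tuple is found in $O(l)$ time with a marking array. Each node thus costs $O(l\,n(B))$, and each of the $O(d\log n)$ depths costs $O(ln)$. The residue tuples cost another $O(ln)$. ∎

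**Proof of Theorem 1.** Take the pattern of Theorem 3, and let $\Delta_0=n_0$. The first part follows from Lemma 1 and Theorem 4.

For the second part, set $M=\lfloor\Delta/n_0\rfloor$ and $k=\lfloor(n/(Mn_0))^{1/d}\rfloor$. Both are at least 1, and $M\ge\Delta/(2n_0)$. The $(k,M)$-tiling has between $n/2^d$ and $n$ tuples. By Lemma 3, it is eligible and has $\Delta(T)\le Mn_0\le\Delta$. Theorem 3 now gives the bound. ∎

**Proof of Theorem 5.** Let $f\ge1$ and $m=4(l+1)f$, and take two distinct QI points $a$ and $a'$.

- At $a$, place $m$ tuples of each of the *heavy* values $v_1,\dots,v_l$.
- At $a'$, place $m$ tuples of another heavy value $v_0$, and $f$ tuples of each of $4(l^2-1)$ *light* values.

Then $n=2lm$. The tuples at each point can be divided into $m$ groups of $l$ distinct values. This anatomy has error 0, and it is also a list publication.

Run either algorithm. Since $l$ divides $n$, all its groups have exactly $l$ tuples [18]. Call a group *mixed* if it has tuples at both points. While every heavy value has more than $f$ remaining tuples, only heavy values are selected, and their remaining counts differ by at most 1. When this phase ends, each count is at most $f+1$. So at least $m-f-1$ tuples of $v_0$ lie in mixed groups, and no light tuple has been used. At most $l(f+1)$ tuples remain at $a$. Hence, when group creation ends, the mixed groups contain at most $(l-1)\,l\,(f+1)$ light tuples.

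All mixed groups have the same positive perimeter, and all other groups have perimeter 0. An exchange involving an unmixed group either changes no perimeter or makes that group mixed, so it cannot decrease the total. Exchanges therefore take place only between mixed groups.

A formerly mixed group that ends up entirely at $a'$ needs at least $l-1$ light tuples, so there are at most $l(f+1)$ such groups. Consequently, at least $m-(l+1)(f+1)\ge m/2$ groups always contain both $v_0$ and a tuple at $a$. The query for value $v_0$ at point $a$ has true answer 0, and its estimate is at least $m/(2l)=n/(4l^2)$. ∎
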